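# WEIGHT DECAY, DENSITY BOUNDS AND DYNAMIC OPTIMAL TRANSPORT IN GAUSSIAN NEURAL DIFFERENTIAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruiz-Balet and Zuazua asked how close the optimal flows of neural transport equations are to dynamic optimal transport. We answer this question for flows that minimize weight decay, when the neurons are Gaussians of radius $\varepsilon$ with fixed centers on a fine lattice and the data are bounded, compactly supported densities with a nontrivial optimal transport. In dimension $d\ge3$ and at fixed terminal accuracy, the minimizers stay away from optimal transport as $\varepsilon\to0$. We then bound the transported density by a number $M$, at least twice its maximum along the optimal transport, and give the normalized weight decay the coefficient $M$. The objective contains no transport cost. Nevertheless, for $d\ge3$, its minimizers converge to the dynamic optimal transport, balanced or with Pearson marginal penalties, if and only if $M\varepsilon^2\to0$. Finally, let $d\ge2$, let the data be smooth and positive on smooth uniformly convex supports, let the marginal penalty be large enough, and let $M\le\varepsilon^{-2}|\log\varepsilon|^{-6}$. Then the gap between the costs and the mean square gap between the velocities both have order $(\varepsilon M^{1/d})^{2/3}+\varepsilon M^{1/2}$, up to logarithmic factors.

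**Contents.** 1. Introduction. 2. Settings and main results. 3. Proofs of the main results. Appendix A. Proofs of the lemmas. References.

## 1. Introduction

A deep residual network moves its inputs toward their targets in many small steps. In the limit of infinite depth it becomes the neural differential equation [6]

$$\dot x(t)=v_t(x(t)),\qquad v_t(x)=\sum_{i=1}^N W_i(t)\,\sigma(A_ix+b_i),\tag{1}$$

and the density of the data solves the neural transport equation

$$\partial_t\rho_t+\nabla\cdot(v_t\rho_t)=0.\tag{2}$$

Ruiz-Balet and Zuazua [22, 23] proved that equations of this type are approximately controllable. Among the many controls that reach a target, control theory selects the one of least norm. In machine learning this criterion is called weight decay.

**Control Problem (A):** *Given densities $f,g$ and $\eta>0$, minimize $\int_0^1\sum_i|W_i|^2dt$ over the controls for which the solution of* (2) *with $\rho_0=f$ satisfies $\|\rho_1-g\|_{L^1}\le\eta$.*

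Dynamic optimal transport [3] minimizes the kinetic energy $\iint|v_t|^2\rho_t$ instead. In [22, Section 7] it is asked how close the optimal neural flows are to its solution.

Phung and Tran [21] took a step toward this question. From an unbalanced transport problem with Pearson penalties, they compute a velocity field, and they approximate it by Gaussian neurons with fixed centers on a lattice. Their networks are constructed from the transport solution and are not claimed to minimize a control cost. In other works, optimal transport enters the objective, through the kinetic energy [10, 13] or through an optimal coupling [24]. Gai and Zhang [11] argued that weight decay itself biases residual networks toward Wasserstein geodesics. On the other hand, norms of the weights define geometries of their own, such as the kernel geometries of [2, 9] and the Barron geometry of [8]. We know of no earlier theorem that identifies the limit of their minimizers with dynamic optimal transport.

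There is an obstacle to such a theorem. A control that sends $f$ to $g$ also sends $2f$ to $2g$, so weight decay does not see how much mass is moved. For Gaussian neurons of small radius $\varepsilon$, it is close to a multiple of $\iint|v_t|^2dx\,dt$. A flow can make this integral small by compressing the mass before moving it, as in the vanishing of geodesic distance found by Michor and Mumford [19]. We therefore limit the compression.

**Control and Optimal Transport Problem (B):** *Minimize weight decay plus a penalty on the endpoint errors, under the constraint $\rho_t\le M$. Do the minimizers converge to the dynamic optimal transport, and how fast?*

We take $M$ so large that the optimal transport never reaches the bound. For the network (3) below and bounded, compactly supported data with a nontrivial optimal transport, we prove the following.

- For $d\ge3$, the minimizers of (B) converge to the dynamic optimal transport if and only if $M\varepsilon^2\to0$. In the limit, the moving mass travels at the maximal density $M$ (Theorem 10).
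- For $d\ge2$, regular data and $M\le\varepsilon^{-2}|\log\varepsilon|^{-6}$, the error has order $(\varepsilon M^{1/d})^{2/3}+\varepsilon M^{1/2}$, up to logarithms. The lower bound on the cost needs neither regularity nor logarithms (Theorem 11).
- For $d\ge3$ and fixed $\eta<\|f-g\|_{L^1}$, the minimizers of (A) stay away from every motion of constant velocity (Theorem 12).

These results concern global minimizers over the outer weights. We do not treat trained inner weights, other activations or the training dynamics. For $d=2$, we locate the threshold only up to a logarithmic factor.

Our strategy has three steps.

- First, we compare the two costs through the identity $M|v|^2=\rho|v|^2+(M-\rho)|v|^2$. The last term vanishes when the moving mass forms droplets of density $M$. The Gaussian neurons add a surface tension to these droplets. Small droplets have a large surface, while large ones can only be formed by leaving the optimal trajectories. This competition gives the exponent $2/3$. The time needed to start the compression gives the term $\varepsilon M^{1/2}$ (Subsection 2.3).
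- Second, we construct a motion in which the mass condenses into droplets, which merge, travel along the optimal trajectories and split again (Subsection 3.2).
- Finally, we realize this discontinuous motion by a network. As in [21], we pass through a transport equation with a reaction term. Here that term absorbs the approximation error, and we then remove it at a small loss of mass. This avoids Gronwall's inequality, whose constant would be exponentially large (Subsection 2.4).

Two ideas come from earlier work. Liu, Pego and Slepčev [17] used sprays of droplets to show that the least kinetic energy between shapes is the squared Wasserstein distance; their action is the kinetic energy from the start and has no length scale. Self-similar branching and the exponent $2/3$ are familiar from phase transitions in solids [15] and type-I superconductors [7].

## 2. Settings and main results

### 2.1. The problem of minimizing the control cost

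Let $d\ge2$, let $\Omega\subset\mathbb R^d$ be a closed ball and put $\mathfrak d=(\operatorname{diam}\Omega)^2$. Let $f,g\in L^\infty$ be nonnegative, nonzero and supported in $\Omega$. We identify densities with measures.

Put $L=\log(1/\varepsilon)$, let $0<h\le\varepsilon L^{-2}$, and let $\mathcal I=\{m\in\mathbb Z^d:\operatorname{dist}(hm,\Omega)\le1\}$. Our network is

$$v_t(x)=\sum_{m\in\mathcal I}W_m(t)\,\sigma(Ax+b_m),\qquad \sigma(x)=e^{-|x|^2},\quad A=\varepsilon^{-1}Id,\quad b_m=-\varepsilon^{-1}hm,\tag{3}$$

with controls $W_m\in L^2((0,1),\mathbb R^d)$. We write $G_\varepsilon(x)=(\pi\varepsilon^2)^{-d/2}e^{-|x|^2/\varepsilon^2}$ and define $w_m$ by $W_m=h^d(\pi\varepsilon^2)^{-d/2}w_m$, so that $v_t=h^d\sum_m w_m(t)G_\varepsilon(\cdot-hm)$. The normalized weight decay is

$$\mathcal R(W):=\Big(\frac{\pi\varepsilon^2}{h}\Big)^d\int_0^1\sum_m|W_m|^2dt=h^d\int_0^1\sum_m|w_m|^2dt.$$

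Let $X_t$ be the flow of $v_t$ and $J_t=\det DX_t$. The solution of (2) is $\rho_t=(X_t)_\#\rho_0$, that is, $\rho_t(X_t)J_t=\rho_0$.

We consider two endpoint penalties.

- *Balanced case:* $\int f=\int g$, $\tau>\mathfrak d$, and $\mathcal F(\rho_0,\rho_1)=\tau\|\rho_0-f\|_{L^1}+\tau\|\rho_1-g\|_{L^1}$.
- *Pearson case,* as in [21]: $\tau>0$ and $\mathcal F(\rho_0,\rho_1)=\tau F(\rho_0|f)+\tau F(\rho_1|g)$. Here $F(\rho|f)=\int(\rho/f-1)^2f$ if $\rho\ll f$, and $F(\rho|f)=+\infty$ otherwise.

A pair $(W,\rho_0)$ is *admissible* if $\rho_0,\rho_1$ are supported in $\Omega$ and $0\le\rho_t\le M$ for all $t\in[0,1]$. Problem (B) is to minimize

$$\mathcal E(W,\rho_0):=M\,\mathcal R(W)+\mathcal F(\rho_0,\rho_1)\tag{4}$$

over admissible pairs. Multiplying the first term by a fixed constant amounts to changing $\tau$. Since the pair $(0,0)$ is admissible, $\inf\mathcal E\le\mathcal F(0,0)<\infty$.

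The positive constants $c,C$ may depend on $d,\Omega,f,g,\tau$, but never on $\varepsilon,h,M$. We always assume that $\varepsilon$ is small in terms of the same data.

**Lemma 1.** *For every $W$, $t\in(0,1]$ and $\gamma>0$,*

$$\int_0^1\!\!\int\Big(|v_s|^2+\frac{\varepsilon^2}{2}|\nabla v_s|^2\Big)dx\,ds\le(1+\varepsilon)\mathcal R(W),\tag{5}$$

$$\Big|\Big\{x:\min_{s\le t}J_s(x)<\tfrac34\Big\}\Big|\le Ct\int_0^1\|\nabla v_s\|_{L^2}^2ds,\tag{6}$$

$$\big|\{x:|X_t(x)-x|\ge\gamma\}\big|\le Ct\,(\varepsilon^{-2}+\gamma^{-2})\,\mathcal R(W).\tag{7}$$

**Lemma 2.** *Problem* (B) *has a minimizer. So does Problem* (A)*, if some control satisfies its constraint.*

These lemmas are proved in Sections A.1 and A.2.

### 2.2. The transport problem and its dual

Let $\mathcal W_2$ denote the quadratic Wasserstein distance between measures of equal mass. The limit problem is

$$\mathsf{OT}:=\min\big\{\mathcal W_2^2(\rho_0,\rho_1)+\mathcal F(\rho_0,\rho_1)\big\},\tag{8}$$

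where $\rho_0,\rho_1$ range over densities of equal mass on $\Omega$.

**Lemma 3.** *Problem* (8) *has a unique minimizer $(\bar f,\bar g)$. It is bounded, and it equals $(f,g)$ in the balanced case. Put*

$$\delta:=\|\rho_0-\bar f\|_{L^1}+\|\rho_1-\bar g\|_{L^1},$$

*and let $\hat\delta=\delta$ in the balanced case and $\hat\delta=\delta^2$ in the Pearson case. There are $\varphi,\psi\in C(\Omega)$ and a Lipschitz convex function $\phi$ on $\mathbb R^d$ such that $T=\nabla\phi$ takes values in $\Omega$, $T_\#\bar f=\bar g$, and*

$$|x-y|^2-\varphi(x)-\psi(y)\ge2B(x,y),\qquad B(x,y):=\phi(x)+\phi^*(y)-x\cdot y\ge0,\tag{9}$$

$$\mathcal F(\rho_0,\rho_1)+\int\varphi\rho_0+\int\psi\rho_1\ge\mathsf{OT}+c\hat\delta,\tag{10}$$

*for all $x,y\in\Omega$ and all densities $\rho_0,\rho_1$ on $\Omega$. If $\rho_0\le\bar f$ and $\rho_1\le\bar g$, then*

$$\mathcal F(\rho_0,\rho_1)\le\mathcal F(\bar f,\bar g)+2\tau\delta.\tag{11}$$

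The proof is in Section A.3. The *dynamic optimal transport* is the motion $T_t=(1-t)Id+tT$, with density $\bar\rho_t=(T_t)_\#\bar f$. By displacement convexity [18],

$$\bar\rho_t\le M_0:=\max\{\|\bar f\|_{L^\infty},\|\bar g\|_{L^\infty}\}.$$

From now on we assume

$$\bar f\ne\bar g\qquad\text{and}\qquad M\ge2M_0.\tag{12}$$

The first condition says that some mass moves. For the upper bounds on rates we also use the following assumption.

**(R)** The supports $\Omega_f,\Omega_g$ of $f,g$ are smooth uniformly convex bodies, on which $f,g$ are smooth and positive. In the Pearson case, $4\tau\min\{\int f,\int g\}>\mathfrak d\,(\int f+\int g)$.

**Lemma 4.** *There is a measurable function $\Lambda\ge1$, finite a.e., such that $|y-T(x)|^2\le2\Lambda(x)B(x,y)$ for a.e. $x$ and all $y$. Under* (R)*, the densities $\bar f,\bar g$ are smooth and positive on $\Omega_f,\Omega_g$, and $|y-T(x)|^2\le CB(x,y)$ for a.e. $x\in\Omega_f$ and all $y\in\Omega_g$.*

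The proof is in Section A.4. We measure the distance from a neural flow to the dynamic optimal transport by $\delta$ and by

$$\mathcal D:=\int q\,\rho_0\,dx,\qquad q(x):=\int_0^1\big|\dot X_t(x)-(T(x)-x)\big|^2dt.$$

Since $\sup_t|X_t-T_t|^2\le q$, the quantity $\mathcal D$ controls the trajectories and the final map as well as the velocities.

### 2.3. The excess energy

For an admissible pair of finite energy, define

$$\mathsf E:=(1+\varepsilon)\mathcal E-\mathsf{OT}+\varepsilon,\qquad \mathsf E':=\int\frac q\Lambda\,\rho_0,\qquad q_0(x):=\int_0^1|\dot X_t-(X_1-x)|^2dt+2B(x,X_1(x)).$$

**Lemma 5.** *We have*

$$\int q_0\rho_0+\int_0^1\!\!\int\Big((M-\rho_t)|v_t|^2+\frac{M\varepsilon^2}{2}|\nabla v_t|^2\Big)dx\,dt+c\hat\delta\le\mathsf E-\varepsilon.\tag{13}$$

*Moreover, $q\le\min\{\Lambda q_0,\,q_0+\mathfrak d\}$ holds $\rho_0$-a.e., so $\mathsf E'\le\min\{\mathsf E,\mathcal D\}$. Under* (R)*, $\mathcal D\le C\mathsf E$.*

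The proof is in Section A.5. The next result shows that the terms in (13) cannot all be very small. It does not use (R).

**Proposition 6.** *There is $c_*>0$ such that every admissible pair with $\mathsf E\le c_*$ satisfies*

$$\mathsf E\sqrt{\mathsf E'}\ge c\,\varepsilon M^{1/d},\qquad \mathsf E\,(\mathsf E'+\mathsf E/M)\ge c\,\varepsilon^2M.\tag{14}$$

The proof is given in Section 3.1.

### 2.4. Construction of the neural transport equation

Let $K(x)=\prod_i(\pi\cosh x_i)^{-1}$ and $K_\ell=\ell^{-d}K(\cdot/\ell)$. The following lemma turns a rough velocity field into a network whose weights vanish away from the mass.

**Lemma 7.** *There is $C_1=C_1(d)\ge1$ with the following property. For an integer $1\le n\le4L$, put*

$$\ell=C_1\varepsilon\sqrt n,\qquad\lambda=2\sqrt d\,n\ell.\tag{15}$$

*Let $0\le\nu\le M$ be a nonzero density supported within distance $1/2$ of $\Omega$. Let $\beta$ be a measurable vector field with $|\beta|\le U$. Then there is a field $v=h^d\sum_{\mathcal I}w_mG_\varepsilon(\cdot-hm)$ such that:*

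(i) *$|w_m|\le CU$, and $w_m=0$ if $\operatorname{dist}(hm,\operatorname{supp}\nu)>\lambda$;*

(ii) *if $\nu=M$ and $\beta$ is $U'$-Lipschitz on $B_\lambda(hm)$, then $|w_m-\beta(hm)|\le C(U'\lambda+Ue^{-n})$;*

(iii) *$\big\|\nabla\cdot\big(v\,(K_\ell*\nu)-K_\ell*(\nu\beta)\big)\big\|_{L^1}\le CU\varepsilon^{-1}e^{-n}\int\nu$.*

Thus, if $(\nu,\beta)$ solves the continuity equation, then $K_\ell*\nu$ solves a neural transport equation with a small reaction term. The next lemma removes this term and keeps the density bound.

**Lemma 8.** *Let $W$ be bounded. Let $0\le\varrho_t\le M$ be integrable in $x$, and of class $C^1$ in $(t,x)$ between finitely many times at which it may jump. Put*

$$\mathrm{Res}:=\int_0^1\|\partial_t\varrho_t+\nabla\cdot(v_t\varrho_t)\|_{L^1}dt+\sum_{\text{jumps}}\|\varrho_{t+}-\varrho_{t-}\|_{L^1}.$$

*Then there is an admissible pair $(W,\rho_0)$ with $\rho_0\le\bar f$, $\rho_1\le\bar g$ and*

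$$\delta\le2\big(\|\varrho_0-\bar f\|_{L^1}+\mathrm{Res}+\|\varrho_1-\bar g\|_{L^1}\big).$$

The two lemmas are proved in Sections A.6 and A.7. They lead to our upper bound.

**Proposition 9.** *Let $f_0,f_1$ be densities of equal mass. Suppose that their supports are smooth uniformly convex bodies in $\Omega$, on which they are smooth with values in $(0,2M_0)$. Put $\delta_0=\|f_0-\bar f\|_{L^1}+\|f_1-\bar g\|_{L^1}$, and let constants depend also on $f_0,f_1$. In each case below, there is an admissible pair with $\rho_0\le\bar f$, $\rho_1\le\bar g$ and the stated bounds.*

(a) *If $L^{5/2}\varepsilon\sqrt M\le c$, then*

$$M\mathcal R\le\mathcal W_2^2(f_0,f_1)+CL(\varepsilon M^{1/d})^{2/3}+CL^{5/2}\varepsilon\sqrt M,\qquad\delta\le2\delta_0+C\varepsilon\sqrt L.$$

(b) *If $d\ge3$, $P\ge C$, $P\varepsilon\sqrt M\le c$, and $\varepsilon$ is small in terms of $P$, then*

$$M\mathcal R\le\mathcal W_2^2(f_0,f_1)+CP\varepsilon\sqrt M+\varepsilon^{1/5},\qquad\delta\le2\delta_0+CP^{-1/2}.$$

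The proof occupies Sections 3.2 and 3.3.

### 2.5. Solution of the Control and Optimal Transport Problem (B)

In the first two theorems we assume (12), and $M$ and $h$ may depend on $\varepsilon$. They hold in both the balanced and the Pearson case, for any choice of minimizers of (4).

**Theorem 10.** *Let $\varepsilon\to0$. Suppose that $d\ge3$ and $M\varepsilon^2\to0$, or that $d=2$ and $M\varepsilon^2L^5\to0$. Then*

$$\min\mathcal E\to\mathsf{OT},\qquad M\mathcal R(W)\to\mathcal W_2^2(\bar f,\bar g),\qquad\mathcal D+\delta\to0,$$

*and the moving mass saturates the density bound:*

$$\int_0^1\!\!\int\Big(1-\frac{\rho_t(X_t(x))}{M}\Big)|T(x)-x|^2\rho_0(x)\,dx\,dt\to0.\tag{16}$$

*Conversely, if $d\ge2$ and $M\varepsilon^2\not\to0$, then $\min\mathcal E\not\to\mathsf{OT}$ and $\mathcal D+\delta\not\to0$.*

**Theorem 11.** *Let $d\ge2$ and $\Gamma:=(\varepsilon M^{1/d})^{2/3}+\varepsilon M^{1/2}$. Then*

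$$\min\mathcal E-\mathsf{OT}\ge c\min\{1,\Gamma\}.\tag{17}$$

*If* (R) *holds and $M\le\varepsilon^{-2}L^{-6}$, then*

$$\min\mathcal E-\mathsf{OT}\le CL^{5/2}\,\Gamma,\qquad cL^{-5}\,\Gamma\le\mathcal D\le CL^{5/2}\,\Gamma.\tag{18}$$

*If* (R) *holds and $M$ is fixed, then $c\,\varepsilon^{2/3}\le\min\mathcal E-\mathsf{OT}\le C_M\,\varepsilon^{2/3}L$.*

The last theorem shows what happens without a density bound.

**Theorem 12.** *Let $d\ge3$, $\int f=\int g$ and $0<\eta<\|f-g\|_{L^1}$. For small $\varepsilon$, Problem* (A) *for the network* (3) *has minimizers. With constants depending also on $\eta$, each of them satisfies*

$$c\,\varepsilon^2\le\mathcal R(W)\le C\varepsilon^2,\qquad\int_0^1\!\!\int|\dot X_t-(X_1-x)|^2f\,dx\,dt\ge c.$$

The theorems are proved in Section 3.4.

**Remark 13.** For $h=\varepsilon L^{-2}$, the width $N$ of the network is of order $(L^2/\varepsilon)^d$. Under (R) and for fixed $M$, the error in Theorem 11 is then $N^{-2/(3d)}$, up to logarithms.

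**Remark 14.** In the balanced case, one can keep the initial datum $f$ exactly and replace the constraint by a penalty. Consider the unconstrained objective

$$\widetilde{\mathcal E}(W)=M\mathcal R(W)+\tau\|(X_1)_\#f-g\|_{L^1}+2\tau\int\big(f-M\min_tJ_t\big)_+dx.$$

The density $\rho_0=\min\{f,\,M\min_tJ_t,\,g(X_1)J_1\}$ gives an admissible pair with $\mathcal E\le\widetilde{\mathcal E}$. Conversely, every admissible pair satisfies $\widetilde{\mathcal E}\le M\mathcal R+3\tau\delta$. Our proofs use minimality only to compare with the zero control and with the pairs of Proposition 9. Hence Theorems 10 and 11 also hold for $\widetilde{\mathcal E}$, with this $\rho_0$.

## 3. Proofs of the main results

### 3.1. Proof of Proposition 6

Since $\bar f\ne\bar g$, there are $\alpha\in(0,1)$ and a set $S_0\subset\Omega$ of positive measure such that

$$\bar f\ge2\alpha,\qquad|T(x)-x|\ge2\alpha,\qquad\Lambda\le1/\alpha\qquad\text{on }S_0.\tag{19}$$

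Below, we first choose a large constant $R$ and then choose $c_*$ small in terms of $R$. By (13), $\delta$ is small when $c_*$ is small.

*Step 1: a Lipschitz extension of the optimal velocity.* Let $t\in[1/3,2/3]$. By maximal monotonicity, each $z\in\mathbb R^d$ can be written uniquely as $z=(1-t)x_*+ty_*$ with $y_*\in\partial\phi(x_*)$. Put $u_t(z)=y_*-x_*$. For two such points, monotonicity gives

$$|z-z'|^2\ge(1-t)^2|x_*-x_*'|^2+t^2|y_*-y_*'|^2.$$

Hence $u_t$ is $6$-Lipschitz. Also $u_t(T_t(x))=T(x)-x$ a.e.

If $z=(1-t)x+ty$, the subgradient inequalities at $x_*$ and $y_*$ give (compare [5])

$$B(x,y)\ge-(x-x_*)\cdot(y-y_*)=t(1-t)\,|y-x-u_t(z)|^2.$$

We apply this with $y=X_1(x)$, for which $|X_t(x)-z|^2\le q_0(x)$. It follows that $\int_{1/3}^{2/3}|\dot X_t-u_t(X_t)|^2dt\le Cq_0$. By (13), we can fix $t\in[1/3,2/3]$ such that

$$\int\Big(\rho_t|v_t-u_t|^2+(M-\rho_t)|v_t|^2+M\varepsilon^2|\nabla v_t|^2\Big)dx\le C\mathsf E.\tag{20}$$

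*Step 2: the droplets.* We use the argument of Modica and Mortola [20]. Let $O=\{|u_t|>\alpha\}$. On $O\cap\{\alpha/4<|v_t|<\alpha/2\}$, the integrand of (20) is at least

$$M\alpha^2/16+M\varepsilon^2|\nabla v_t|^2\ge M\varepsilon\alpha|\nabla v_t|/2.$$

By the coarea formula, there is $s\in(\alpha/4,\alpha/2)$ for which $\mathcal G=\{|v_t|>s\}$ satisfies the first of the bounds

$$M\varepsilon\operatorname{Per}(\mathcal G;O)\le C\mathsf E,\qquad\|\rho_t-M1_{\mathcal G}\|_{L^1(O)}\le C\mathsf E.\tag{21}$$

The second bound follows from (20), because $|v_t|\ge\alpha/4$ on $\mathcal G$ and $|v_t-u_t|\ge\alpha/2$ on $O\setminus\mathcal G$.

*Step 3: the droplets are finely spread.* Let $R\sqrt{\mathsf E'}<r\le2R\sqrt{c_*}$ and $k_r=1_{B_r}/|B_r|$. We may assume $12r<\alpha$. We couple $\rho_t$ and $\bar\rho_t$ through the common initial mass $\min\{\rho_0,\bar f\}$. Since $\sqrt q/r\le\Lambda/R+Rq/(\Lambda r^2)$,

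$$\begin{aligned}\|k_r*(\rho_t-\bar\rho_t)\|_{L^1}&\le\delta+C\int\min\{\rho_0,\bar f\}\min\{1,\sqrt q/r\}\\&\le\delta+C\int\bar f\min\{1,\Lambda/R\}+C/R.\end{aligned}\tag{22}$$

The right side is arbitrarily small if $R$ is large and $c_*$ is small.

Let $O'=\{z:B_r(z)\subset O\}$. For a.e. $x\in S_0$ we have $B_{2r}(T_t(x))\subset O$, so $\int_{O'}k_r*\bar\rho_t\ge\int_{S_0}\bar f$. The function $k_r*\bar\rho_t$ is at most $M_0$ and is supported in a fixed ball. Thus there are $c_1\in(0,M_0/2]$ and $c_2>0$, depending only on the data, such that $k_r*\bar\rho_t\ge2c_1$ on a subset of $O'$ of measure at least $2c_2$.

By (21) and (22), we can arrange that $\|k_r*(M1_{\mathcal G}-\bar\rho_t)\|_{L^1(O')}\le c_1c_2$. Therefore, on a set of $z\in O'$ of measure at least $c_2$,

$$\frac{c_1}{M}\le\frac{|\mathcal G\cap B_r(z)|}{|B_r|}\le\frac{M_0+c_1}{M}\le\frac34.$$

For these $z$, the relative isoperimetric inequality gives $\operatorname{Per}(\mathcal G;B_r(z))\ge cr^{d-1}M^{1/d-1}$. Integrating in $z$, we obtain $\operatorname{Per}(\mathcal G;O)\ge cM^{1/d-1}/r$. Then (21) yields $r\mathsf E\ge c\varepsilon M^{1/d}$. Letting $r$ decrease to $R\sqrt{\mathsf E'}$ proves the first inequality in (14).

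*Step 4: the initial layer.* Since $\delta$ is small, $\alpha\le\rho_0\le5M_0/4$ on a set $S_1\subset S_0$ with $|S_1|\ge\frac34|S_0|$. Put $t_1=R(\mathsf E'+\mathsf E/M)$, which is at most $1$ for small $c_*$. Let

$$S_2=\{x\in S_1:J_t(x)\ge3/4\text{ for all }t\le t_1\}.$$

On $S_2$ we have $MJ_t-\rho_0\ge M/8$ for $t\le t_1$. Moreover,

$$\int(M-\rho_t)|v_t|^2dx=\int(MJ_t-\rho_0)|\dot X_t|^2dx,$$

and the last integrand is nonnegative. By (13) and (19),

$$4\alpha^2t_1|S_2|\le2\int_{S_2}\int_0^{t_1}|\dot X_t|^2dt\,dx+2\int_{S_2}q\,dx\le\frac{16\,\mathsf E}{M}+\frac{2\,\mathsf E'}{\alpha^2}.$$

Hence $|S_2|\le4/(\alpha^4R)\le|S_0|/4$ for large $R$. Now (6) and (13) give

$$|S_0|/2\le|S_1\setminus S_2|\le Ct_1\mathsf E/(M\varepsilon^2).$$

This is the second inequality in (14). $\square$

### 3.2. The droplet motion

In this subsection and the next, $T$ and $T_s$ refer to the optimal transport from $f_0$ to $f_1$. By the regularity theorem recalled in Section A.4, $T$ is the gradient of a smooth function with positive definite Hessian on $\operatorname{supp}f_0$.

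*Coordinates.* Let $j_s=\det DT_s$. Concavity of $\log\det$ gives $j_s\ge j_1^s$. Hence

$$j_s/f_0\ge f_0^{s-1}f_1(T)^{-s}>1/(2M_0).$$

Extend the potential and $f_0$ smoothly to a convex neighborhood of $\operatorname{supp}f_0$ on which the Hessian and $f_0$ stay positive and $j_s/f_0>1/(2M_0)$. Take a cutoff $\chi$ supported there and equal to $1$ near $\operatorname{supp}f_0$. Put $\tilde f=\chi f_0+1-\chi$ and $\tilde j_s=\chi j_s+(1-\chi)/M_0$.

For a positive function $\gamma$, let $\Phi[\gamma](x)=\big(\int_0^{x_1}\gamma(y,x_2,\dots,x_d)\,dy,\,x_2,\dots,x_d\big)$. Its Jacobian is $\gamma$. Define

$$\Pi=\Phi[\tilde f](\operatorname{supp}f_0),\qquad V_s=\Phi[\tilde j_s]\circ\Phi[\tilde f]^{-1},\qquad\Psi_s=T_s\circ\Phi[\tilde j_s]^{-1}.$$

The set $\Pi$ is compact with smooth boundary. The map $V_s$ changes only the first coordinate, and $\partial_1(V_s)_1\ge1/(2M_0)$ everywhere. The map $\Psi_s$ is a volume-preserving diffeomorphism on a neighborhood of $V_s(\Pi)$ of fixed size, and it depends smoothly on $s$. The paths $s\mapsto\Psi_s(V_s(p))$, with Lebesgue measure on $p\in\Pi$, form the optimal transport from $f_0$ to $f_1$.

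*Scales.* Let $k_*\ge0$ be the largest integer with $8^{dk_*}\le M/(2M_0)$. Put

$$a=8^{dk_*}/M,\qquad\mathsf A=\operatorname{diag}(a,1,\dots,1),\qquad\theta_k=8^{-\min\{k,k_*\}},\qquad\theta_*=8^{-k_*}.$$

Then $c\le a\le1/(2M_0)$ and $\det(\theta_*\mathsf A)=1/M$. Let $H=8$ if $d=2$, and $H=16$ if $d\ge3$. Given $r_0\ge\varepsilon$, set $r_k=H^kr_0$ and $\kappa=r_0/\theta_*$. Note that $\kappa\le Cr_0M^{1/d}$ and $\kappa\le r_{k_*}$. Define the durations

$$t_k=(M\theta_k^d)^{1/2}r_k\quad(k\le k_*),\qquad t_k=r_k^{3/2}\kappa^{-1/2}\quad(k>k_*).$$

We have

$$\Sigma:=\sum_{k\le k_*}t_k=r_0\sqrt M\sum_{k\le k_*}(H8^{-d/2})^k\le\begin{cases}Cr_0\sqrt M,&d\ge3,\\(k_*+1)\,r_0\sqrt M,&d=2,\end{cases}\tag{23}$$

and $r_{k_*}\le C\Sigma$. Let $\bar k$ be the largest $k>k_*$ with $t_k\le1/4$, or $\bar k=k_*$ if there is none. Summing geometric series, we find

$$\sum_{k_*<k\le\bar k}t_k\le\frac13,\qquad\sum_{k_*<k\le\bar k}\sqrt{\kappa r_k}\le C\kappa^{2/3},\qquad c\kappa^{1/3}\le r_{\bar k}\le\kappa^{1/3}+C\Sigma.\tag{24}$$

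We assume that $\Sigma$ is below a small constant. Then $r_{\bar k}$ is small as well.

*Configurations.* Let $c_k(p)$ be the center of the cube of the grid $r_k\mathbb Z^d$ that contains $p$. These grids are nested. Define

$$Y_s^{-1}=V_s,\qquad Y_s^k(p)=V_s(c_k(p))+\theta_k\mathsf A\,(p-c_k(p))\quad(0\le k\le\bar k),$$

where the superscript is an index. Then $|Y_s^k-V_s|+|\partial_sY_s^k-\partial_sV_s|\le Cr_k$ on $\Pi$.

Each of these maps $Y$ has two properties. For $i\ge2$, the component $Y_i$ depends only on $p_i$. For all $i$, the function $Y_i-\theta_*\mathsf A_{ii}p_i$ is nondecreasing in $p_i$. To see the latter, write

$$Y_s^k(p)=(V_s-\theta_k\mathsf A)(c_k(p))+\theta_k\mathsf Ap$$

and use $\partial_i(V_s)_i\ge\mathsf A_{ii}$. Both properties are preserved under convex combinations. Every such combination is therefore injective and piecewise smooth, with a triangular derivative of determinant at least $1/M$.

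*The motion.* We define $Y_t$ in stages. For $k=0,\dots,\bar k$, stage $k$ lasts a time $t_k$ and interpolates linearly from $Y_s^{k-1}$ to $Y_s^k$. In the central stage, $Y_t=Y_s^{\bar k}$. Then the stages $\bar k,\dots,0$ are run backward.

In the stages with $k\le k_*$, called *resting*, the parameter $s$ stays at $0$, or at $1$ on the way back. In the other stages and in the central stage, called *moving*, $s$ increases at unit speed. The central stage is given the index $\bar k$ and the duration $1-2\sum_{k_*<k\le\bar k}t_k$. The total time is $1+2\Sigma$.

Put $Z_t=\Psi_{s(t)}\circ Y_t$, $\nu_t=(Z_t)_\#1_\Pi$ and $\beta_t=\dot Z_t\circ Z_t^{-1}$. Then $\nu_t\le M$, the pair $(\nu,\beta)$ solves the continuity equation, and $\nu$ goes from $f_0$ to $f_1$. Its support stays within distance $1/2$ of $\Omega$. We need four further properties.

**(D1)** *In a resting stage $k$, $|\beta_t|\le Cr_k/t_k=C(M\theta_k^d)^{-1/2}\le C$. The $2\theta_kr_k$-neighborhood of $\operatorname{supp}\nu_t$ has volume at most $C\theta_k^d$.*

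The speed bound follows from $|Y_s^k-Y_s^{k-1}|\le Cr_k$. The volume bound is trivial for $k=0$. For $k\ge1$, the support is covered by the images of at most $Cr_k^{-d}$ cubes of side $r_{k-1}$, and each image has diameter at most $C\theta_kr_k$.

**(D2)** *In a moving stage $k$, $|\beta_t|\le C$. The support of $\nu_t$ is the closure of finitely many disjoint open droplets, in which $\nu_t=M$ and $|\nabla\beta_t|\le C$. For $\lambda\le\theta_*r_k$, the $2\lambda$-neighborhood of their boundaries has volume at most $C\lambda/(M\theta_*r_k)$.*

The speed is bounded because $r_k/t_k=(\kappa/r_k)^{1/2}\le1$ for $k>k_*$. Let $Q$ be a grid cube of side $r_{k-1}$, or of side $r_{\bar k}$ in the central stage. On $Q$, the map $Y_t$ is a translate of $p\mapsto\theta_*\mathsf Ap$, and $\dot Y_t$ does not depend on $p$. The droplets are the images of the interiors of the sets $Q\cap\Pi$.

The boundary of $Q\cap\Pi$ is covered by $C(\theta_*r_k/\lambda)^{d-1}$ balls of radius $\lambda/\theta_*$, and $Z_t$ is $C\theta_*$-Lipschitz on $Q$. The neighborhood thus has volume at most $Cr_k^{-d}(\theta_*r_k/\lambda)^{d-1}\lambda^d$. This is the claim, since $\theta_*^d\le C/M$.

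**(D3)** *When $Y_t=Y_s^k$ with $k\ge0$, the total variation of $\nabla\nu_t$ is at most $C/(\theta_kr_k)$.*

Indeed, $\nu_t$ then equals $1/(a\theta_k^d)$ on at most $Cr_k^{-d}$ sets of perimeter at most $C(\theta_kr_k)^{d-1}$, and it vanishes elsewhere.

**(D4)** *The kinetic energy $\iint\nu_t|\beta_t|^2$ of the moving stages is at most $\mathcal W_2^2(f_0,f_1)+C(\Sigma+\kappa^{2/3})$.*

Parametrize these stages by $s\in[0,1]$ and write $Z=T_s(x)+z_s$, where $p=\Phi[\tilde f](x)$. Then

$$\int_0^1|\dot Z|^2ds=|T(x)-x|^2+2(T(x)-x)\cdot(z_1-z_0)+\int_0^1|\dot z_s|^2ds.$$

Here $|z_0|,|z_1|\le Cr_{k_*}\le C\Sigma$. Also $|\dot z|\le Cr_{\bar k}$ in the central stage, and $|\dot z|\le Cr_k/t_k$ in the other moving stages. Since $r_k^2/t_k=\sqrt{\kappa r_k}$, the claim follows from (24).

### 3.3. Proof of Proposition 9

We will choose $r_0$ and positive integers $n_0,\dots,n_{\bar k}$ such that, with $\ell_k,\lambda_k$ given by (15),

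$$3\log(r_k/\varepsilon)\le n_k\le4L,\qquad\lambda_k\le\theta_kr_k.\tag{25}$$

At each time of a stage with index $k$, apply Lemma 7 to $(\nu_t,\beta_t)$ with $n=n_k$, and put $\varrho_t=K_{\ell_k}*\nu_t\le M$. The weights are bounded, and they are measurable in $t$ by their explicit formula in Section A.6.

*The cost.* We attach to each lattice point the cube of side $h$ centered at it; note that $h\sqrt d\le\lambda_k$. In a resting stage, (D1) and Lemma 7(i) give $Mh^d\sum|w_m|^2\le C$.

In a moving stage, a lattice point with $w_m\ne0$ is of one of two kinds. Either it lies within $\lambda_k$ of the boundary of a droplet, or $B_{\lambda_k}(hm)$ lies in a droplet. By (D2), the points of the first kind contribute at most $C\lambda_k/(\theta_*r_k)$ to $Mh^d\sum|w_m|^2$. For the second kind, Lemma 7(ii) gives $|w_m|^2\le|\beta_t|^2+C(\lambda_k+e^{-n_k})$ on the attached cube. By (25), $\lambda_k+e^{-n_k}\le2\lambda_k/(\theta_*r_k)$. Hence

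$$Mh^d\sum_m|w_m|^2\le\int\nu_t|\beta_t|^2+C\,\frac{\lambda_k}{r_0}\,\frac{\kappa}{r_k}.$$

We integrate in time, using (D4), (24) and the identity $t_k\kappa/r_k=\sqrt{\kappa r_k}$ for $k>k_*$. Rescaling time to $[0,1]$ multiplies the cost by $1+2\Sigma$ and leaves $\mathrm{Res}$ unchanged. We obtain

$$M\mathcal R\le\mathcal W_2^2(f_0,f_1)+C\Sigma+C\kappa^{2/3}\Big(1+\max_k\frac{\lambda_k}{r_0}\Big).\tag{26}$$

Since $f_0,f_1$ have bounded variation, Lemma 8 gives an admissible pair with $\rho_0\le\bar f$, $\rho_1\le\bar g$ and

$$\delta\le2\delta_0+C\ell_0+2\,\mathrm{Res}.\tag{27}$$

*Proof of* (a). Take $n_k=\lceil3L\rceil$ for all $k$, and $r_0=\lambda_0\le C\varepsilon L^{3/2}$. Since $k_*+1\le CL$, (23) gives $\Sigma\le CL^{5/2}\varepsilon\sqrt M$, which is small. Condition (25) holds because $r_k\le1$ and $\theta_kr_k\ge r_0$. There are no jumps, and Lemma 7(iii) gives $\mathrm{Res}\le C\varepsilon^2$. Finally, $\kappa^{2/3}\le CL(\varepsilon M^{1/d})^{2/3}$. The claim follows from (26) and (27).

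*Proof of* (b). Take $r_0=P\varepsilon$ and $n_k=\lceil3\log(r_k/\varepsilon)\rceil$. By (23), $\Sigma\le CP\varepsilon\sqrt M$, which is small. As $H=16$, for large $P$ we have

$$\lambda_k\le C\varepsilon(\log P+k)^{3/2}\le2^kP\varepsilon\le\theta_kr_k,$$

so (25) holds. Since $M\le\varepsilon^{-2}$ and $d\ge3$, we have $\kappa\le CP\varepsilon^{1/3}$. The last term of (26) is thus at most $CP^{2/3}\varepsilon^{2/9}L^{3/2}\le\varepsilon^{1/5}$.

It remains to bound $\mathrm{Res}$. In a stage $k$ other than the central one, the product of the duration and the maximal speed is at most $Cr_k^{3/2}\varepsilon^{-1/2}$. This follows from (D1), (D2) and $r_k,\kappa\ge\varepsilon$. By Lemma 7(iii), the stage contributes at most $C(\varepsilon/r_k)^{3/2}$. These terms sum to at most $CP^{-3/2}$. By (24), the central stage contributes at most $C\varepsilon^2r_{\bar k}^{-3}\le C\varepsilon$.

By (D3), the jumps between consecutive stages contribute at most

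$$C\sum_{k<\bar k}\frac{\ell_{k+1}}{\theta_kr_k}\le C\sum_{k\ge0}\frac{(\log P+k)^{1/2}}{2^kP}\le CP^{-1/2}.$$

Now (27) proves the claim. $\square$

### 3.4. Proofs of Theorems 10, 11 and 12

For a minimizer of (4), $\mathcal E\le\mathcal F(0,0)$. Therefore

$$\mathsf E=\min\mathcal E-\mathsf{OT}+O(\varepsilon).\tag{28}$$

**Proof of Theorem 11.** If $\mathsf E\le c_*$, then (14) and $\mathsf E'\le\mathsf E$ give $\mathsf E\ge c\Gamma$. Thus $\mathsf E\ge c\min\{1,\Gamma\}$ in all cases. Since $\Gamma\ge c\varepsilon^{2/3}$, (28) yields (17).

Assume (R) and $M\le\varepsilon^{-2}L^{-6}$. By Lemma 4, Proposition 9(a) applies with $(f_0,f_1)=(\bar f,\bar g)$. Together with (11), it gives

$$\mathsf E\le CL(\varepsilon M^{1/d})^{2/3}+CL^{5/2}\varepsilon\sqrt M\le CL^{5/2}\Gamma.$$

This proves the upper bounds on the cost, including the one for fixed $M$. The upper bound on $\mathcal D$ follows from Lemma 5.

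The middle expression tends to $0$ uniformly in this range of $M$, so Proposition 6 applies. If $(\varepsilon M^{1/d})^{2/3}\ge\Gamma/2$, the first inequality in (14) gives

$$\mathcal D\ge\mathsf E'\ge c\,\Gamma^3/\mathsf E^2\ge cL^{-5}\Gamma.$$

Otherwise $\varepsilon\sqrt M\ge\Gamma/2$, which forces $M\ge c\varepsilon^{-2/3}$. The second inequality in (14) then gives

$$\mathcal D\ge c\,\Gamma^2/\mathsf E-\mathsf E/M\ge\big(cL^{-5/2}-C\varepsilon^{2/3}L^{5/2}\big)\Gamma.$$

This completes the proof of (18). $\square$

**Proof of Theorem 10.** Mollify $\bar f$ and $\bar g$, restrict them to $\Omega$, add a small constant and normalize the masses. This gives pairs $(f_0,f_1)$ as in Proposition 9 with $\delta_0\to0$ and $\mathcal W_2(f_0,f_1)\to\mathcal W_2(\bar f,\bar g)$. Apply part (b) if $d\ge3$ and part (a) if $d=2$. By (11),

$$\limsup_{\varepsilon\to0}\min\mathcal E\le\mathcal W_2^2(f_0,f_1)+\mathcal F(\bar f,\bar g)+4\tau\delta_0+CP^{-1/2}.$$

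Let $P\to\infty$ and then $\delta_0\to0$. Since $\mathsf E\ge0$, (28) shows that $\min\mathcal E\to\mathsf{OT}$ and $\mathsf E\to0$.

By Lemma 5, $\delta\to0$, and for every $R\ge1$,

$$\mathcal D\le R\,\mathsf E+\mathfrak d\Big(\delta+\int_{\{\Lambda>R\}}\bar f\Big).$$

Hence $\mathcal D\to0$. The kinetic energy therefore tends to $\mathcal W_2^2(\bar f,\bar g)$, and by (5) it is at most $(1+\varepsilon)M\mathcal R$. Also $\liminf\mathcal F(\rho_0,\rho_1)\ge\mathcal F(\bar f,\bar g)$. As the sum $M\mathcal R+\mathcal F$ tends to $\mathsf{OT}$, we get $M\mathcal R\to\mathcal W_2^2(\bar f,\bar g)$.

The integral in (16) is at most

$$2\mathcal D+2\int_0^1\!\!\int\frac{\rho_t}{M}(M-\rho_t)|v_t|^2\le2\mathcal D+2\mathsf E\to0.$$

For the converse, suppose that $M\varepsilon^2$ stays above a positive number along a sequence, and let constants depend on that number. By (17), $\min\mathcal E\not\to\mathsf{OT}$. Moreover, $\mathcal R\le C/M\le C\varepsilon^2$. Take $S_0,\alpha$ from (19), and apply (7) with a small fixed $t$ and $\gamma=\alpha t$. For small $\varepsilon$, we get $|X_t-x|<\alpha t$ on at least half of $S_0$. On that set, $q\ge|X_t-T_t|^2\ge\alpha^2t^2$ and $\bar f\ge2\alpha$. Hence $\mathcal D+\delta\ge c$. $\square$

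**Proof of Theorem 12.** We use the balanced case, so that $(\bar f,\bar g)=(f,g)$. In Proposition 9(b), choose $f_0,f_1$ and then $P$ so that the bound on $\delta$ is at most $\eta$. Take $M=c'\varepsilon^{-2}$ with $c'$ small enough. The resulting control satisfies

$$\|(X_1)_\#f-g\|_{L^1}\le\delta\le\eta,\qquad\mathcal R\le C/M\le C\varepsilon^2.$$

Together with Lemma 2, this gives existence and the upper bound.

Choose a Lipschitz function $\chi$ with $|\chi|\le1$ and $\int\chi\,(g-f)>\eta$. Every control that satisfies the constraint has

$$\int(\chi(X_1)-\chi)\,f\ge\int\chi\,(g-f)-\eta>0.$$

So there is $\alpha>0$, independent of $\varepsilon$, such that $S=\{f\ge\alpha,\ |X_1-x|\ge\alpha\}$ has measure at least $\alpha$. Applying (7) with $t=1$ and $\gamma=\alpha$ gives $\mathcal R\ge c\varepsilon^2$.

For a minimizer, apply (7) again, with a small fixed $t$ and $\gamma=\alpha t/2$. Since $\mathcal R\le C\varepsilon^2$, on at least half of $S$ we have $|X_t-x|<\alpha t/2$. There,

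$$\Big|\int_0^t\big(\dot X_s-(X_1-x)\big)ds\Big|\ge\alpha t/2.$$

The last assertion follows from the Cauchy–Schwarz inequality. $\square$

## Appendix A. Proofs of the lemmas

### A.1. Proof of Lemma 1

At a fixed time, $\hat v(\omega)=e^{-\varepsilon^2|\omega|^2/4}S(\omega)$, where $S(\omega)=h^d\sum w_me^{-ihm\cdot\omega}$. The function $S$ is periodic with cell $Q=[-\pi/h,\pi/h]^d$, and $(2\pi)^{-d}\int_Q|S|^2=h^d\sum|w_m|^2$. Put $\mu(\omega)=(1+\varepsilon^2|\omega|^2/2)e^{-\varepsilon^2|\omega|^2/2}\le1$. By Plancherel's theorem,

$$\int\Big(|v|^2+\frac{\varepsilon^2}2|\nabla v|^2\Big)=(2\pi)^{-d}\int_Q|S(\omega)|^2\sum_{k\in\mathbb Z^d}\mu(\omega+2\pi k/h)\,d\omega.$$

For $\omega\in Q$ we have $\varepsilon|\omega+2\pi k/h|\ge\pi L^2|k|$. The sum is therefore at most $1+\varepsilon$, which proves (5).

For (6) we use the square root of the Jacobian, as in [14]. It satisfies $\partial_s\sqrt{J_s}=\frac12\sqrt{J_s}\,(\nabla\cdot v_s)(X_s)$. By Minkowski's inequality and a change of variables,

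$$\Big\|\sup_{s\le t}|\sqrt{J_s}-1|\Big\|_{L^2}\le\frac12\int_0^t\|\nabla\cdot v_s\|_{L^2}ds.$$

Chebyshev's inequality and the Cauchy–Schwarz inequality give (6).

On the complement of the set in (6), the integral of $|X_t-x|^2$ is at most $\frac43t\int_0^1\|v_s\|_{L^2}^2ds$. Together with (5) and (6), this gives (7). $\square$

### A.2. Proof of Lemma 2

Along a subsequence of a minimizing sequence, the controls converge weakly in $L^2$ and the initial densities converge weakly-$*$ in $L^\infty(\Omega)$. The equation is linear in finitely many controls, so each $X_t$ converges locally uniformly [24, Proposition 1.4]. Hence each $\rho_t$ converges weakly, and the constraints pass to the limit. The functionals $\mathcal R$ and $\mathcal F$ are convex and lower semicontinuous, hence weakly lower semicontinuous. The limit is therefore a minimizer. $\square$

### A.3. Proof of Lemma 3

In the Pearson case this is an instance of entropy-transport duality [16]. We give a direct argument. Call $\varphi,\psi\in C(\Omega)$ *conjugate* if $\varphi(x)=\min_{y\in\Omega}\{|x-y|^2-\psi(y)\}$ and the symmetric identity holds. Conjugate functions are uniformly Lipschitz and have oscillation at most $\mathfrak d$.

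The same formula extends $\varphi$ to $\mathbb R^d$. The function $\phi=(|x|^2-\varphi)/2$ is then convex and Lipschitz. Where it is differentiable, $T(x)=\nabla\phi(x)$ is the unique minimizing $y$. Since $\phi^*(y)\le(|y|^2-\psi(y))/2$ on $\Omega$, (9) holds for every conjugate pair.

In the balanced case, take conjugate Kantorovich potentials for $(f,g)$, normalized by $\min_\Omega\varphi=0$. Then $|\varphi|,|\psi|\le\mathfrak d<\tau$ on $\Omega$. Put $(\bar f,\bar g)=(f,g)$. Then (10) holds with $\int\varphi f+\int\psi g$ in place of $\mathsf{OT}$.

In the Pearson case, let $I(s)=\tau-\tau(1-s/(2\tau))_+^2$. For $z\ge0$,

$$\tau(z-1)^2+sz\ge I(s)+\tau(z-I'(s))^2,\tag{29}$$

with equality at $z=I'(s)=(1-s/(2\tau))_+$. Maximize $\int I(\varphi)f+\int I(\psi)g$ subject to $\varphi(x)+\psi(y)\le|x-y|^2$. Since $I$ is nondecreasing, we may restrict to conjugate pairs. Since $I\le\tau$ and $I(-\infty)=-\infty$, a maximizing sequence is bounded below, and the constraint then bounds it above. The Arzelà–Ascoli theorem gives a maximizer. Put

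$$\bar f=I'(\varphi)f,\qquad\bar g=I'(\psi)g.\tag{30}$$

Following Gangbo [12], replace $\psi$ by $\psi+s\chi$ with $\chi\in C(\Omega)$, and recompute $\varphi$ by the formula above. Its derivative at $s=0$ is $-\chi(T)$ a.e. Maximality gives $\int\chi\bar g=\int\chi(T)\bar f$, that is, $T_\#\bar f=\bar g$. Integrating (29) and using the Cauchy–Schwarz inequality gives (10), with the dual maximum in place of $\mathsf{OT}$.

In both cases, the inequality just obtained is an equality at $(\bar f,\bar g)$. So is the inequality $\mathcal W_2^2(\rho_0,\rho_1)\ge\int\varphi\rho_0+\int\psi\rho_1$. Hence the dual value is $\mathsf{OT}$, and $(\bar f,\bar g)$ is the unique minimizer.

Finally, (11) is clear in the balanced case. In the Pearson case it follows from $F(\rho|f)=\int(\rho^2/f-2\rho+f)$. $\square$

### A.4. Proof of Lemma 4

By Alexandrov's theorem, $\phi$ has a second order expansion at a.e. $x$. Since $\phi$ is also Lipschitz, at such a point there is a least $\Lambda(x)\in[1,\infty)$ with

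$$\phi(x')\le\phi(x)+T(x)\cdot(x'-x)+\tfrac12\Lambda(x)|x'-x|^2\quad\text{for all }x'\in\mathbb R^d.$$

Taking Legendre transforms gives $B(x,y)\ge|y-T(x)|^2/(2\Lambda(x))$.

We next use the theorem of Caffarelli and Urbas [4, 25], see also [26, Theorem 12.50]. Suppose that two densities of equal mass are positive and of class $C^{k,\gamma}$ on smooth uniformly convex bodies, where $k\ge0$ and $0<\gamma<1$. Then the convex potential of the optimal map is of class $C^{k+2,\gamma}$ up to the boundary. By the Monge–Ampère equation its Hessian is positive definite. The same holds for its Legendre transform on the target.

Assume (R), and consider the Pearson case. If $\max_\Omega\varphi\ge2\tau$, then $\varphi\ge2\tau-\mathfrak d$ and $\psi\le-\varphi\le\mathfrak d-2\tau$ on $\Omega$. By (30),

$$\Big(2-\frac{\mathfrak d}{2\tau}\Big)\int g\le\int\bar g=\int\bar f\le\frac{\mathfrak d}{2\tau}\int f,$$

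which contradicts (R). Hence $\varphi<2\tau$, and likewise $\psi<2\tau$. So $\bar f,\bar g$ are positive and Lipschitz on $\Omega_f,\Omega_g$. We have $\varphi=|x|^2-2\phi$ on $\Omega_f$ and $\psi=|y|^2-2\phi^*$ on $\Omega_g$. Applying the regularity theorem and (30) alternately shows that $\bar f,\bar g$ are smooth.

In both cases, $\phi^*$ is therefore smooth and uniformly convex on the convex set $\Omega_g$. The last claim follows from $B(x,y)=\phi^*(y)-\phi^*(T(x))-x\cdot(y-T(x))$. $\square$

### A.5. Proof of Lemma 5

By (9),

$$\int_0^1\!\!\int\rho_t|v_t|^2=\int\rho_0\Big(|X_1-x|^2+\int_0^1|\dot X_t-(X_1-x)|^2dt\Big)\ge\int\varphi\rho_0+\int\psi\rho_1+\int q_0\rho_0.$$

Multiply (5) by $M$, write $M=\rho_t+(M-\rho_t)$ in its first term, and add (10). Since $\mathcal F\ge0$, this gives (13).

Next, $q=\int_0^1|\dot X_t-(X_1-x)|^2dt+|X_1-T(x)|^2$. The bounds on $q$ follow from Lemma 4 and from $X_1(x),T(x)\in\Omega$ for $\rho_0$-a.e. $x$.

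Under (R), we have $q\le Cq_0$ when $x\in\Omega_f$ and $X_1(x)\in\Omega_g$. The remaining points have $\rho_0$-mass zero in the Pearson case, and mass at most $\delta\le C\mathsf E$ in the balanced case. Using $q\le q_0+\mathfrak d$ at those points, we get $\mathcal D\le C\mathsf E$. $\square$

### A.6. Proof of Lemma 7

Put $\varrho=K_\ell*\nu>0$ and $\xi=K_\ell*(\nu\beta)/\varrho$. This is the usual regularization of a continuity equation [1, Section 8.1]. Our choice of $K$ makes $\xi$ analytic, with bounds that do not depend on $\nu$.

*Analyticity.* We have $\cosh(x+z)/\cosh x=\cosh z+\tanh x\sinh z$. Hence there is $c_0=c_0(d)\in(0,1)$ such that $|K(x+z)/K(x)-1|\le1/2$ for real $x$ and complex $z$ with $|z|_\infty\le c_0$. Thus $|\varrho(x+\ell z)|\ge\varrho(x)/2$, and $\xi$ extends holomorphically. For every constant vector $\mathbf e$,

$$|\xi(x+\ell z)-\mathbf e|\le3\,\mathsf m(x,\mathbf e),\qquad\mathsf m(x,\mathbf e):=\frac{K_\ell*(\nu|\beta-\mathbf e|)(x)}{\varrho(x)}.$$

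Note that $\mathsf m(x,0)\le U$.

Let $C_1=\sqrt{6d}/c_0$ and $s=\varepsilon^2/4$, so that $\varepsilon\le c_0\ell/2$. Apply Cauchy's estimates on polydiscs of radius $c_0\ell/2$, and use $(2k)!/k!\le(2k)^k$. For $1\le k\le n$ and real $y$ with $|y|_\infty\le\varepsilon$, this gives

$$\frac{s^k}{k!}|\Delta^k\xi(x+iy)|\le3\,\mathsf m(x,\mathbf e)\Big(\frac{2dk\varepsilon^2}{c_0^2\ell^2}\Big)^k\le3\,\mathsf m(x,\mathbf e)\,e^{-k}.\tag{31}$$

*The weights.* Define

$$w=\sum_{k=0}^{n-1}\frac{(-s\Delta)^k\xi}{k!}.$$

Set $w_m=w(hm)$ if $\operatorname{dist}(hm,\operatorname{supp}\nu)\le\lambda$, and $w_m=0$ otherwise. Since $\lambda\le1/2$, only indices in $\mathcal I$ are used. By (31), $|w|\le CU$ on the strip $|y|_\infty\le\varepsilon$, and $|w(x)-\mathbf e|\le C\,\mathsf m(x,\mathbf e)$ for real $x$. This proves (i).

The kernel $K_\ell$ has mass at most $Ce^{-n}$ outside $B_{\lambda/2}$, and mass at least $c$ inside $B_\lambda$. Under the hypothesis of (ii), it follows that $\varrho(hm)\ge cM$ and $\mathsf m(hm,\beta(hm))\le C(U'\lambda+Ue^{-n})$. This proves (ii).

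*The error.* We claim that, within distance $\lambda/2$ of $\operatorname{supp}\nu$,

$$|v-\xi|+\varepsilon|\nabla(v-\xi)|\le CUe^{-n}.\tag{32}$$

There are three errors to estimate.

First, convolution with $G_\varepsilon$ is the heat operator $e^{s\Delta}$. Differentiating in the heat time gives

$$G_\varepsilon*w-\xi=\int_0^s\frac{(-u)^{n-1}}{(n-1)!}\,e^{u\Delta}\Delta^n\xi\,du.$$

By (31), this is at most $3Ue^{-n}$. By one more Cauchy estimate, its gradient is at most $CUe^{-n}/\varepsilon$.

Second, we replace the convolution by the sum over $h\mathbb Z^d$. Shifting the contour by $\varepsilon$ in each variable shows that the Fourier transform of $y\mapsto w(y)G_\varepsilon(x-y)$ at $2\pi k/h$ is at most $CUe^{-2\pi L^2|k|_1}$. By Poisson summation, the error is at most $CUe^{-2\pi L^2}\le CUe^{-n}$. The same argument applies with $\varepsilon\nabla G_\varepsilon$ in place of $G_\varepsilon$.

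Third, the omitted lattice points are at distance more than $\lambda/2$ from $x$. They contribute at most $CUe^{-\lambda^2/(8\varepsilon^2)}\le CUe^{-n}$. This proves (32).

At all other points, the left side of (32) is at most $CU$, and these points have $\varrho$-mass at most $Ce^{-n}\int\nu$. Finally, $|\nabla\varrho|\le C\varrho/\varepsilon$, so

$$|\nabla\cdot(\varrho\,(v-\xi))|\le C\varepsilon^{-1}\varrho\,\big(|v-\xi|+\varepsilon|\nabla(v-\xi)|\big).$$

Integration gives (iii). $\square$

### A.7. Proof of Lemma 8

Put $m_t(x)=\varrho_t(X_t(x))J_t(x)$. Between jumps,

$$\partial_tm_t=\big(\partial_t\varrho_t+\nabla\cdot(v_t\varrho_t)\big)(X_t)\,J_t.$$

By a change of variables, the total variation $\operatorname{Var}(x)$ of $t\mapsto m_t(x)$ satisfies $\int\operatorname{Var}dx\le\mathrm{Res}$. Define

$$\rho_0=\min\Big\{\bar f,\ \inf_tm_t,\ \bar g(X_1)J_1\Big\}.$$

Then $\rho_t\le\varrho_t\le M$, $\rho_0\le\bar f$ and $\rho_1\le\bar g$. In particular, the pair is admissible. Pointwise,

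$$0\le\bar f-\rho_0\le|\bar f-m_0|+\operatorname{Var}+|m_1-\bar g(X_1)J_1|.$$

Since $\bar f$ and $\bar g$ have the same mass, $\delta=2\int(\bar f-\rho_0)$. Integrating the last inequality proves the lemma. $\square$

## References

[1] L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, second edition, 2008.

[2] M. F. Beg, M. I. Miller, A. Trouvé, and L. Younes. Computing large deformation metric mappings via geodesic flows of diffeomorphisms. *Int. J. Comput. Vis.*, 61:139–157, 2005.

[3] J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numer. Math.*, 84:375–393, 2000.

[4] L. A. Caffarelli. Boundary regularity of maps with convex potentials II. *Ann. of Math.*, 144:453–496, 1996.

[5] G. Carlier. Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport. *SIAM J. Optim.*, 33, 2023.

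[6] R. T. Q. Chen, Y. Rubanova, J. Bettencourt, and D. Duvenaud. Neural ordinary differential equations. *Advances in Neural Information Processing Systems*, 31, 2018.

[7] R. Choksi, S. Conti, R. V. Kohn, and F. Otto. Ground state energy scaling laws during the onset and destruction of the intermediate state in a type I superconductor. *Comm. Pure Appl. Math.*, 61:595–626, 2008.

[8] E. Dogariu and J. Bruna. Barron optimal transport I: Generative modeling. *arXiv:2610.10875*, 2026.

[9] A. Duncan, N. Nüsken, and L. Szpruch. On the geometry of Stein variational gradient descent. *J. Mach. Learn. Res.*, 24, 2023.

[10] C. Finlay, J.-H. Jacobsen, L. Nurbekyan, and A. Oberman. How to train your neural ODE: the world of Jacobian and kinetic regularization. *International Conference on Machine Learning*, 2020.

[11] K. Gai and S. Zhang. Deep residual networks learn the geodesic curve in the Wasserstein space. *arXiv:2102.09235*, 2021.

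[12] W. Gangbo. An elementary proof of the polar factorization of vector-valued functions. *Arch. Rational Mech. Anal.*, 128:381–399, 1994.

[13] S. Karkar, I. Ayed, E. de Bézenac, and P. Gallinari. A principle of least action for the training of neural networks. *arXiv:2009.08372*, 2020.

[14] B. Khesin, J. Lenells, G. Misiołek, and S. C. Preston. Geometry of diffeomorphism groups, complete integrability and geometric statistics. *Geom. Funct. Anal.*, 23:334–366, 2013.

[15] R. V. Kohn and S. Müller. Surface energy and microstructure in coherent phase transitions. *Comm. Pure Appl. Math.*, 47:405–435, 1994.

[16] M. Liero, A. Mielke, and G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.*, 211:969–1117, 2018.

[17] J.-G. Liu, R. L. Pego, and D. Slepčev. Least action principles for incompressible flows and geodesics between shapes. *Calc. Var. Partial Differential Equations*, 58, 2019.

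[18] R. J. McCann. A convexity principle for interacting gases. *Adv. Math.*, 128:153–179, 1997.

[19] P. W. Michor and D. Mumford. Vanishing geodesic distance on spaces of submanifolds and diffeomorphisms. *Doc. Math.*, 10:217–245, 2005.

[20] L. Modica and S. Mortola. Un esempio di Γ-convergenza. *Boll. Un. Mat. Ital. B*, 14:285–299, 1977.

[21] M.-N. Phung and M.-B. Tran. Control, optimal transport and neural differential equations in supervised learning. *arXiv:2503.15105*, version of March 2025.

[22] D. Ruiz-Balet and E. Zuazua. Neural ODE control for classification, approximation, and transport. *SIAM Review*, 65:735–773, 2023.

[23] D. Ruiz-Balet and E. Zuazua. Control of neural transport for normalising flows. *J. Math. Pures Appl.*, 181:58–90, 2024.

[24] A. Scagliotti and S. Farinelli. Normalizing flows as approximations of optimal transport maps via linear-control neural ODEs. *arXiv:2311.01404*, 2023.

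[25] J. Urbas. On the second boundary value problem for equations of Monge–Ampère type. *J. Reine Angew. Math.*, 487:115–124, 1997.

[26] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
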